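\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\bq}{\bar q}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}

\title{Online Learning with Limited Memory\\ against an Adversary That Can Only Help}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent algorithms for $n$ experts and $T$ days achieve regret $\widetilde O(\sqrt{nT})$ with polylogarithmic memory and one or two queries per day, provided that all losses are fixed in advance. We ask whether it is enough to fix the benchmark in advance. A \emph{monotone} adversary commits to a table of losses and may later \emph{lower} its entries in response to the learner's plays. Regret is measured against the best expert of the original table. This help does no harm when memory is nearly linear in $n$.

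We show that with less memory it changes the exponent of $T$, and we determine the tradeoff. With $q$ queries per day and $S$ bits, where $n^{1/L}\ll S\ll n^{1/(L-1)}$ for an integer $L\ge2$, the optimal regret for $T\ge n^2$ is
\[
\widetilde\Theta\Big(\big(n/\min\{q,S\}\big)^{1/(2L)}\,T^{1-1/(2L)}\Big).
\]
The same formula holds for sliding windows. Polylogarithmic memory forces regret $T/\polylog(n)$ at every polynomial horizon, even with full information. We also identify the role of random order. If the best expert's losses over intervals of length $u$ fluctuate by about $u^\beta$, then the optimal regret with subpolynomial memory at polynomial horizons is $n^{1-\beta\pm o(1)}T^\beta$. Random order is the case $\beta=1/2$.
\end{abstract}

\section{Introduction}

In online learning with experts, a learner follows one of $n$ experts on each of $T$ days and pays that expert's loss. It then sees the losses of $q$ experts, including the one it followed. The case $q=1$ is the bandit setting, and $q=n$ is full information. Its regret is its total loss minus that of the best expert. Classical algorithms such as EXP3~\cite{ACFS02} have regret $\widetilde O(\sqrt{nT})$ and keep a counter for every expert.

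These counters can be avoided. Xu and Zhao~\cite{XZ21} arranged bandit algorithms in a tree of depth $L$, which gives regret about $n^{1/(2L)}T^{1-1/(2L)}$ with about $n^{1/L}$ words of memory. Later work did far better. With full information and $S$ bits, Srinivas, Woodruff, Xu and Zhou~\cite{SWXZ22} proved a lower bound of $\Omega(\sqrt{nT/S})$. Peng and Rubinstein~\cite{PR23}, improving on~\cite{PZ23}, matched it up to logarithms, down to polylogarithmic $S$. Braverman, Garg, Wang, Woodruff and Zhou~\cite{BGWWZ26} showed that polylogarithmic memory gives regret $\widetilde O(\sqrt{nW})$ on every window of $W$ days with two queries, and regret $\widetilde O(nT^{2/3})$ with one (see also~\cite{BCC26}). A bound of $\widetilde O(\sqrt{nT})$ with one query has since been reported~\cite[Appendix D]{XWHGS26}. In this line of work, memory has no effect on the exponent of $T$.

\paragraph{Assumptions on the best expert only.}
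The guarantees above assume an oblivious adversary: no expert's loss reacts to the learner. Some assumption is needed, since a fully adaptive adversary forces linear regret when the memory is well below $\sqrt n$~\cite{PR23}. That adversary raises the losses of recently played experts, the best one included, so it leaves open whether only the best expert needs protection.

Theorem 4 of~\cite{BGWWZ26} suggests that this might be so. It assumes that the best expert's losses arrive in random order and obtains regret $\widetilde O(\sqrt{nT})$ with one query and $O(\log(nT))$ bits. Its argument uses nothing about the other experts. It is natural to hope for a common generalization: small regret in small memory whenever \emph{some} expert meets a guarantee that was fixed in advance.

\paragraph{Monotone adversaries.}
We formalize this using the robustness test of semirandom models~\cite{BS95,FK01,MPW16}. The adversary first fixes \emph{promised} losses $\ell^t(i)$. On day $t$, having seen the learner's earlier plays, it chooses \emph{delivered} losses $\hl^t(i)\le\ell^t(i)$. The learner pays and observes delivered losses. If it plays $i_t$ on day $t$, its regret is
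\begin{equation}\label{eq:regret}
\E\sum_{t=1}^T\hl^t(i_t)-\min_{i\in[n]}\sum_{t=1}^T\ell^t(i).
\end{equation}
Every change lowers what the learner can be charged, and no change moves the benchmark. For example, the experts could be vendors with list prices who offer discounts in response to a buyer's behavior. The benchmark is also the best loss that a fixed action guarantees in a time-varying game against an unknown opponent.

The quantity~\eqref{eq:regret} is at most the usual regret against the delivered losses, and at most the policy regret~\cite{ADT12}. In particular, EXP3 keeps it at $\widetilde O(\sqrt{nT})$ with $\widetilde O(n)$ bits.

\subsection{Our Contributions}

We show that the hoped-for generalization is false, and we find the tradeoff between regret, memory and queries that holds instead. Throughout, $\bq=\min\{q,S\}$. Our main result is a lower bound for all algorithms.

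\begin{theorem}\label{thm:lower}
Let $L\ge2$ be an integer, and suppose that $T\ge n$, $S\ge\log_2(nT)$ and $n\ge(2^{17}L^2S)^{L-1}$. Every algorithm with $q$ queries per day and $S$ bits of memory has regret
\[
\Omega\left(\frac{T}{L\log(nT)}\cdot\min\left\{\Big(\frac{n}{\bq\,T}\Big)^{1/(2L)},\ \frac1{\sqrt{\bq}}\right\}\right)
\]
against some monotone adversary. This adversary sees the algorithm's plays, but not its other queries or its memory. For $L=2$, the bound holds relative to an expert whose losses the adversary never changes.
\end{theorem}

The first term of the minimum is the smaller one once $T\ge n\bq^{L-1}$, and in particular for $T\ge n^2$. The two extreme choices of $L$ give the following.
\begin{itemize}
\item If $S=\polylog(n)$ and $n\le T\le\poly(n)$, we can take $L=\Theta(\log n/\log\log n)$. The regret is then $T/\polylog(n)$, even with full information. Hence none of the polylogarithmic-memory guarantees above survives monotone changes, and no redesign can restore them.
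\item With $L=2$, every bandit or two-query algorithm with $o(n)$ bits has regret $\widetilde\Omega(n^{1/4}T^{3/4})$ relative to a completely oblivious expert. So the rate $T^{2/3}$ already requires linear memory if the \emph{other} experts may react.
\end{itemize}

The matching upper bound comes from the tree of Xu and Zhao~\cite{XZ21}. We show that it tolerates monotone adversaries, and we adapt it to extra queries and sliding windows.

\begin{theorem}\label{thm:upper}
Let $L\ge1$ and $b$ be integers with $n^{1/L}\le b\le n$, and let $W\le T$. There is an algorithm with $q$ queries per day and $O(Lb\log(nT))$ bits whose regret on every window of $W$ days, against every monotone adversary, is
\[
O\left(L\sqrt{\log(nT)}\cdot W\Big(\frac{n}{\min\{q,b\}\,W}\Big)^{1/(2L)}\right).
\]
\end{theorem}

Here $W$ is known to the algorithm. The case $q=1$ is therefore consistent with the impossibility result of~\cite{DGS15}, which concerns all window lengths at once.

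\begin{corollary}\label{cor:tight}
There is an absolute constant $C$ with the following property. Let $L\ge2$,
\[
CLn^{1/L}\log(nT)\le S\le \frac{n^{1/(L-1)}}{CL^2},\qquad\text{and}\qquad n\bq^{L-1}\le W\le T.
\]
Then the optimal sliding-window regret against monotone adversaries is
$\widetilde\Theta\big((n/\bq)^{1/(2L)}\,W^{1-1/(2L)}\big)$.
\end{corollary}

Taking $W=T$ gives the ordinary regret. Its exponent is $1/2$ with nearly linear memory, $3/4$ from there down to about $\sqrt n$ bits, $5/6$ down to about $n^{1/3}$ bits, and so on. To our knowledge, this is the first tight bound for the experts problem in which memory selects among infinitely many exponents of $T$.

Finally, we return to random order. Call expert $i$ \emph{$\beta$-steady} if, with $\mu$ its average promised loss,
\begin{equation}\label{eq:steady}
\Big|\sum_{t\in J}\ell^t(i)-\mu|J|\Big|\le10\sqrt{\log_2(nT)}\;|J|^\beta\qquad\text{for every interval }J\subseteq[T].
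\end{equation}
Every expert is $1$-steady. An expert whose losses are in random order is $\frac12$-steady with high probability, by Hoeffding's inequality for sampling without replacement.

\begin{theorem}\label{thm:steady}
Fix $\beta\in[1/2,1)$ and let $T\ge n$.
\begin{enumerate}
\item[(a)] If the best expert is $\beta$-steady, a deterministic bandit algorithm with $O(\log(nT))$ bits has regret $\widetilde O(n^{1-\beta}T^\beta)$ against every monotone adversary.
\item[(b)] Let $T\le\poly(n)$ be a power of two. Every algorithm with $n^{o(1)}$ bits has regret at least $n^{1-\beta-o(1)}T^\beta$ against some monotone adversary, even with full information and even if all experts are $\beta$-steady.
\end{enumerate}
\end{theorem}

Part (a) is the random-order algorithm of~\cite{BGWWZ26} with a wider tolerance. Part (b) shows that it is essentially optimal among all algorithms with subpolynomial memory, for every $\beta$.

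Our results leave one natural case open. For $L\ge3$, our adversary also lowers the losses of the benchmark expert. If that expert must stay untouched, we determine the exponent of $T$ only for memory above about $\sqrt n$. Below that, we prove only that it is at least $3/4$.

\section{Technical Overview}

We describe the bandit case and ignore logarithms. Let $\eps$ be the regret per day that we want to force.

\subsection{Why Existing Constructions Do Not Apply}

An oblivious instance cannot prove Theorem~\ref{thm:lower}, because of the algorithms cited above. The adaptive construction of~\cite{PR23} hides a large set of good experts and makes each one bad for a while after it is played. A learner with small memory cannot remember enough of them to stay ahead. We borrow this mechanism, but it is not monotone. A promise would have to cover the worst case, in which the expert is always made bad, and then there is no regret left.

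\subsection{The \texorpdfstring{$T^{3/4}$}{T to the 3/4} Lower Bound}

Choose a random set $F_1$ containing a small constant fraction of the experts, and choose $i^*\in F_1$. Only $i^*$ is promised an advantage of $\eps$, but the adversary gives the same discount to all of $F_1$. It periodically samples one of the learner's recent plays. If that expert is in $F_1$, it goes on a \emph{watch list} and loses its discount until the list is cleared. Finding a new member of $F_1$ takes about $\eps^{-2}$ days, and only about $S$ members can be remembered. So the learner rarely collects the discount.

When $i^*$ goes on the list, the adversary must still keep its promise. It does so by discounting \emph{every} expert by $\eps$. Comparisons between experts on the same day cannot detect this. Comparisons between days could, so we add noise that is common to all experts and varies on every time scale. Similar noise is used in the switching-cost lower bound of Dekel, Ding, Koren and Peres~\cite{DDKP14}; we use the dyadic form from private counting~\cite{DNPR10,CSS11}. Each global discount now reveals only about $\eps^2$ bits. Identifying $i^*$ takes about $n/\eps^2$ listings, each costing about $\eps^{-2}$ days. This gives $T\approx n/\eps^4$.

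\subsection{From Two Levels to \texorpdfstring{$L$}{L} Levels}

At the time scale of the watch list, the learner faces a new bandit problem. Its action is the set of experts that it gets listed, and its reward is the global discount. We apply the same attack to this problem. A subset $F_2\subset F_1$ of experts all trigger the global discount, and a second, slower watch list disables those that the learner uses. Continuing gives sets $F_1\supset\dots\supset F_L=\{i^*\}$. Each new level shrinks the set by a factor of about $S$ and gains a factor $\eps^{-2}$ in time. Thus $T\approx n/\eps^{2L}$, provided that $S^{L-1}\ll n$.

The difficulty is that the levels interact through the learner. Two features of the construction separate them. First, between two clearings of list $j$, all higher levels together only add a step function to the losses. We count this function, along with the learner's memory, as $O(S)$ bits of advice, and we take a union bound over the advice. Second, the discount of level $j$ can be absorbed into the noise by a change of measure. Under the new measure, the learner and all lower levels are independent of the choice of $F_j$ inside $F_{j-1}$.

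\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\Lambda=\log_2(nT)$, and we assume $n\ge2$. A tilde hides factors polynomial in $\Lambda$. A dyadic interval has the form $\{a2^s+1,\dots,(a+1)2^s\}$. The standard Gaussian distribution function is $\Phi$.

\subsection{The Formal Model}

Losses lie in $\{0,1\}$. The promised table $\ell$ is fixed before the first day. On day $t$:
\begin{enumerate}
\item The adversary chooses $\hl^t\le\ell^t$, coordinatewise, as a function of $i_1,\dots,i_{t-1}$.
\item The algorithm chooses $i_t$, and it pays and observes $\hl^t(i_t)$.
\item The algorithm observes $q-1$ other entries of $\hl^t$, which it may choose adaptively.
\end{enumerate}
The regret on a window is~\eqref{eq:regret} with both sums restricted to that window. The sliding-window regret is its maximum over all windows of $W$ days.

An algorithm uses $S$ bits if it carries only a state in $\{0,1\}^S$ from one day to the next. It knows the day, and its computation within a day is unrestricted. Our lower bounds also allow it a free read-only random string. Our upper bounds use only fresh random bits, and they hold even if the adversary sees the algorithm's entire past.

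\subsection{Probabilistic Tools}

We use Hoeffding's and Pinsker's inequalities and two standard Gaussian bounds~\cite{BLM13}. Let $Z=(Z_1,\dots,Z_r)$ be a standard Gaussian vector. Then $\Pr[\max_{m\le r}|Z_1+\dots+Z_m|>x]\le2e^{-x^2/(2r)}$. If $f$ is $\sigma$-Lipschitz, then $\Pr[|f(Z)-\E f(Z)|>x]\le2e^{-x^2/(2\sigma^2)}$. The next two facts are also standard.

\begin{proposition}[Adaptive shifts]\label{prop:shift}
Let $\omega$ be independent of $Z$, and let $s_a=s_a(\omega,x_1,\dots,x_{a-1})$ be bounded functions. Let $P$ be the law of $(\omega,X)$, where $X_a=Z_a+s_a(\omega,X_1,\dots,X_{a-1})$. Let $P_0$ be the law of $(\omega,Z)$. Then:
\begin{enumerate}
\item[(i)] $dP/dP_0=\exp\big(\sum_a(s_ax_a-s_a^2/2)\big)$.
\item[(ii)] $\mathrm{KL}(P_0\,\|\,P)=\frac12\E_{P_0}\sum_as_a^2$.
\item[(iii)] If $\sum_as_a^2\le V$ everywhere, then $\E_Pf\le(e^V\,\E_{P_0}f^2)^{1/2}$ for every $f\ge0$.
\end{enumerate}
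\end{proposition}
\begin{proof}
Multiplying conditional densities gives (i), and (ii) follows. The square of the density is $\exp(\sum_as_a^2)$ times the density for the shifts $2s_a$. Its $P_0$-mean is therefore at most $e^V$, and Cauchy--Schwarz gives (iii).
\end{proof}

\begin{proposition}\label{prop:groups}
Form a set $F$ by choosing one element from each of several disjoint groups, independently, so that no element has probability more than $p$. For every fixed set $U$ and every $\lambda\ge0$, we have $\E e^{\lambda|U\cap F|}\le\exp((e^\lambda-1)p|U|)$.
\end{proposition}
\begin{proof}
A group $G$ contributes a factor of at most $1+(e^\lambda-1)p|U\cap G|$.
\end{proof}

\section{Our Construction: A Monotone Adversary with \texorpdfstring{$L$}{L} Levels}\label{sec:construction}

One construction gives both lower bounds. In this section $L\ge2$, $\beta\in[1/2,1]$, $T=2^h$, $S\ge\Lambda$ and $n\ge(2^{17}L^2S)^{L-1}$. Theorem~\ref{thm:lower} uses $\beta=1$. Set $\delta=1/(32L)$, and let $k$ be the power of two with $S/\delta\le k<2S/\delta$.

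\paragraph{The hidden sets.}
Define the group sizes
\[
g_1=1/\delta,\qquad g_j=k/\delta\quad(2\le j<L),\qquad g_L=\big\lfloor n/(g_1\cdots g_{L-1})\big\rfloor.
\]
Since $k/\delta<2^{11}L^2S$ and $1/\delta\le64^{L-1}$, we have $n\ge k^{L-1}\delta^{-L}$. Therefore
\begin{equation}\label{eq:gL}
\frac{\delta g_L}{k}\ge\max\Big\{1,\ \frac{n\delta^L}{2k^{L-1}}\Big\}.
\end{equation}
Let $F_0=[g_1\cdots g_L]\subseteq[n]$. To obtain $F_j$, split $F_{j-1}$, in increasing order, into groups of size $g_j$. Then choose one uniformly random expert from each group, independently. The last set has a single element: $F_L=\{i^*\}$.

\paragraph{The time scales.}
Let $B_1,\dots,B_L\ge1$ be powers of two with $T=k^{L-1}B_1\cdots B_L$. A \emph{$0$-block} is a day. For $1\le j<L$, a \emph{$j$-epoch} consists of $B_j$ consecutive $(j-1)$-blocks, and a \emph{$j$-block} consists of $k$ consecutive $j$-epochs. Thus the $j$-blocks partition $[T]$ into dyadic intervals of length $\tau_j=k^jB_1\cdots B_j$, and there are $B_L$ blocks of level $L-1$.

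Let $B$ be any number such that
\begin{equation}\label{eq:constraints}
\bq B_1\le B,\qquad B_j\tau_{j-1}^{2-2\beta}\le B\quad(2\le j<L),\qquad B_L\tau_{L-1}^{2-2\beta}\le\frac{\delta g_L}{k}B,
\end{equation}
and set
\begin{equation}\label{eq:eps}
\eps=\frac1{8\Lambda}\sqrt{\frac\delta B}\le1.
\end{equation}

\paragraph{The promised losses.}
Draw independent standard Gaussians $\zeta_I$, one for each dyadic interval $I\subseteq[T]$, and $\gamma_{t,i}$, one for each day and expert. Let
\[
\xi_t=\frac1{\sqrt{h+1}}\sum_{I\ni t}|I|^{\beta-1}\zeta_I,\qquad
\ell^t(i)=\one\big[\xi_t+\gamma_{t,i}>\eps\,\one[i=i^*]\big].
\]
Each $\xi_t$ is a centered Gaussian of variance at most $1$.

\paragraph{The delivered losses.}
The adversary keeps a watch list $Q_j\subseteq F_j$ for each $j<L$, and $Q_L$ is always empty. The \emph{trace} of day $t$ is the set $\{i_t\}$. For $1\le j<L$, the trace of a $j$-block is the content of $Q_j$ at the end of that block. For $1\le j\le L$, a $(j-1)$-block is a \emph{hit} if its trace meets $F_j\setminus Q_j$, where $Q_j$ is the list in force during that block. Algorithm~\ref{alg:adversary} gives the rules.

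\begin{algorithm}[htb]
\caption{The adversary on day $t$}\label{alg:adversary}
\begin{enumerate}
\item For each $j<L$ such that a $j$-block starts today, empty $Q_j$.
\item Compute the discounts
\[
u_1^t(i)=\one[i\in F_1\setminus Q_1],\qquad
u_j^t=\one\big[Q_{j-1}\cap(F_j\setminus Q_j)\ne\emptyset\big]\quad(2\le j\le L),
\]
and their sum $u^t(i)=u_1^t(i)+u_2^t+\dots+u_L^t$.
\item Deliver $\hl^t(i)=\one[\xi_t+\gamma_{t,i}>\eps\,u^t(i)]$ for all $i$, and observe $i_t$.
\item For $j=1,\dots,L-1$ in this order, if a $j$-epoch ends today, \emph{audit} a uniformly random one of its $(j-1)$-blocks. If that block is a hit, add to $Q_j$ the smallest element of its trace that lies in $F_j\setminus Q_j$.
\end{enumerate}
\end{algorithm}

The list $Q_j$ is constant during each $j$-epoch, only grows during each $j$-block, and has at most $k$ elements.

\begin{lemma}\label{lem:monotone}
The adversary is monotone. If $L=2$, then $\hl^t(i^*)=\ell^t(i^*)$ for all $t$.
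\end{lemma}
\begin{proof}
Discounts are nonnegative, so it suffices to show that $u^t(i^*)\ge1$. Let $j$ be the least index with $i^*\notin Q_j$, which exists because $Q_L=\emptyset$. If $j=1$, then $u_1^t(i^*)=1$. Otherwise $i^*\in Q_{j-1}\cap(F_j\setminus Q_j)$, so $u_j^t=1$. For $L=2$ we have $u^t(i^*)=\one[i^*\notin Q_1]+\one[i^*\in Q_1]=1$.
\end{proof}

\subsection{The analysis: hits are rare at every level}

The distribution of the adversary does not depend on the algorithm. We may therefore fix the algorithm's random string and treat it as deterministic. We draw the positions of all audits in advance, independently of everything else.

We first explain how to absorb one level of global discounts into the noise. Fix $j\ge2$. During a $(j-1)$-block, $Q_j$ is constant and $Q_{j-1}$ only grows. So the days with $u_j^t=1$ form a suffix of that block, which is nonempty only if the block is a hit. Split this suffix into its maximal dyadic intervals, of which there are at most $h+1$, and call them \emph{marked}. Define
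\begin{equation}\label{eq:absorb}
X_I=\zeta_I+s_I,\qquad s_I=-\eps\sqrt{h+1}\;|I|^{1-\beta}\,\one[I\text{ is marked}].
\end{equation}

\begin{lemma}\label{lem:absorb}
Order the dyadic intervals by their first days, and let $\omega$ be all the randomness other than the variables $\zeta_I$.
\begin{enumerate}
\item[(i)] The delivered losses are unchanged if we replace each $\zeta_I$ by $X_I$ and omit $u_j^t$ from $u^t$.
\item[(ii)] Each $s_I$ is a function of $\omega$ and of the earlier variables $X_{I'}$.
\item[(iii)] A $(j-1)$-block contributes at most $\eps^2\Lambda^2\tau_{j-1}^{2-2\beta}$ to $\sum_Is_I^2$. It contributes nothing unless it is a hit.
\end{enumerate}
\end{lemma}
\begin{proof}
Day $t$ lies in exactly $u_j^t$ marked intervals. The replacement therefore turns $\xi_t$ into $\xi_t-\eps u_j^t$, which proves (i). Whether $I$ is marked is determined by the values $u_j^t$ up to the first day of $I$. These depend only on $\omega$ and the plays before that day. By (i), those plays are functions of $\omega$ and the $X_{I'}$ with earlier first days. This proves (ii). For (iii), the block contains at most $h+1\le\Lambda$ marked intervals, each of length at most $\tau_{j-1}$.
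\end{proof}

The next lemma is the only place where the memory bound is used.

\begin{lemma}\label{lem:list}
Let $1\le j<L$, fix a $j$-block, and let $N$ be the size of its trace. Then $\E N\le8\delta k$.
\end{lemma}
\begin{proof}
During the block, the lists $Q_{j+1},\dots,Q_L$ are constant and $Q_j$ only grows. Hence
\[
u_{j+1}^t+\dots+u_L^t=c+\one[t\ge t_0]
\]
throughout the block, for some $c\in\{0,\dots,L-2\}$ and $t_0\in[T]\cup\{\infty\}$. Let $M$ be the algorithm's state at the start of the block. The triple $(M,c,t_0)$ has at most $2^SL(T+1)\le2^SnT\le4^S$ possible values.

For each \emph{fixed} triple $\alpha=(M,c,t_0)$, define a \emph{virtual run} of the block. It starts the algorithm in state $M$ and operates levels $1,\dots,j$ as in Algorithm~\ref{alg:adversary}, using the same hidden sets, noise and audit positions as the real run. In place of the discounts of the higher levels, it uses $c+\one[t\ge t_0]$. It does not involve $F_{j+1},\dots,F_L$. Let $N_\alpha$ be its final value of $|Q_j|$.

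By induction on the days, the real run equals the virtual run for the realized triple. So we have, pointwise,
\begin{equation}\label{eq:union}
e^{N/2}\le\sum_\alpha e^{N_\alpha/2}.
\end{equation}
We do not condition on the realized triple. In each virtual run, the hidden sets and the noise have their original distribution.

We will find an event $\calG$, the same for all $\alpha$, such that
\begin{equation}\label{eq:mgf}
\Pr[\calG]\ge1-\delta\qquad\text{and}\qquad\E\big[\one_\calG\,e^{N_\alpha/2}\big]\le e^{1.3\delta k}.
\end{equation}
Fix $\alpha$, and let $U$ be the union of the traces of the $k$ blocks audited at level $j$ in its virtual run. Then $N_\alpha\le|U\cap F_j|$. Moreover $|U|\le k$ if $j=1$, and $|U|\le k^2$ if $j\ge2$. In both cases $|U|/g_j\le\delta k$.

\medskip\noindent\textbf{Case 1: $j\ge2$.}
Let $\calG$ be the sure event. Apply~\eqref{eq:absorb} to the dyadic intervals inside the block, and put the remaining $\zeta_I$ into $\omega$. Lemma~\ref{lem:absorb} holds for the virtual run with the same proof. By~\eqref{eq:constraints} and~\eqref{eq:eps},
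\[
\sum_Is_I^2\le kB_j\,\eps^2\Lambda^2\tau_{j-1}^{2-2\beta}\le\delta k/64.
\]
Let $P$ and $P_0$ be as in Proposition~\ref{prop:shift}. The set $F_j$ and the list $Q_j$ affect the plays only through $u_j^t$. So by Lemma~\ref{lem:absorb}(i), the set $U$, as a function of $(\omega,X)$, does not depend on the choice of $F_j$. Under $P_0$, given $U$ and $F_{j-1}$, the set $F_j$ therefore still consists of independent uniform choices from the groups. Proposition~\ref{prop:groups} gives $\E_{P_0}e^{N_\alpha}\le e^{(e-1)\delta k}$. Proposition~\ref{prop:shift}(iii) then gives
\[
\E_Pe^{N_\alpha/2}\le\exp\Big(\frac12\Big(\frac1{64}+e-1\Big)\delta k\Big)\le e^{\delta k}.
\]

\medskip\noindent\textbf{Case 2: $j=1$ and $q\le S$.}
Again let $\calG$ be the sure event. Let $\omega$ be all the randomness other than the variables $\gamma_{t,i}$. The algorithm queries $qkB_1$ distinct pairs $(t,i)$ in the block. Listed in the order of the queries, the corresponding $\gamma_{t,i}$ are independent standard Gaussians, independent of $\omega$.

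Replace each of them by $X_{t,i}=\gamma_{t,i}-\eps u_1^t(i)$. Each shift is a function of $\omega$ and the earlier $X$'s, and the squared shifts sum to at most $qkB_1\eps^2\le\delta k/64$. As functions of $(\omega,X)$, the answers to the queries do not depend on $F_1$, and so neither does $U$. The calculation of Case 1 applies.

\medskip\noindent\textbf{Case 3: $j=1$ and $q>S$.}
Now $\bq=S$, so the block is short:
\[
\eps^2\tau_1=\eps^2kB_1\le\frac{\delta}{64B\Lambda^2}\cdot\frac{2S}\delta\cdot\frac BS=\frac1{32\Lambda^2}.
\]
Let $\calG$ be the event that $\eps|\sum_{t\in J}\gamma_{t,i}|\le1/4$ for every expert $i$ and every prefix $J$ of the block. By the Gaussian maximal inequality, $\calG$ fails with probability at most $2ne^{-\Lambda^2}\le2/n\le\delta$.

Let $X_{t,i}=\gamma_{t,i}-\eps u_1^t(i)$ for all days of the block and all experts. Let $\omega'$ consist of the $\zeta_I$ and the audit positions. Let $U_t$ be the set of experts found by the block's audits before day $t$. It is a function of $\omega'$ and the $X$'s of earlier days. On day $t$ we have $Q_1=U_t\cap F_1$, so $u_1^t(i)=\one[i\in F_1]\,\one[i\notin U_t]$.

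By Proposition~\ref{prop:shift}(i), the density of $X$ given $(\omega',F_1)$, relative to the standard Gaussian, is $\prod_{i\in F_1}w_i$, where
\[
w_i=\exp\Big(\sum_{t:\ i\notin U_t}\big(-\eps X_{t,i}-\eps^2/2\big)\Big).
\]
Each $w_i$ is a function of $(\omega',X)$. By Bayes' rule, given $(\omega',X)$, the choices that form $F_1$ are independent across groups, with probabilities proportional to $w_i$ within each group.

The days with $i\notin U_t$ form a prefix of the block. So on $\calG$ we have $|\ln w_i|\le1/4+\eps^2\tau_1/2\le1/3$ for all $i$. Let $\calG'\supseteq\calG$ be the event that $|\ln w_i|\le1/3$ for all $i$. Both $\calG'$ and $U$ are determined by $(\omega',X)$. On $\calG'$, every expert lies in $F_1$ with conditional probability at most $e^{2/3}/g_1\le2\delta$. Proposition~\ref{prop:groups} gives
\[
\E\big[\one_\calG\,e^{N_\alpha/2}\big]\le\E\big[\one_{\calG'}\,e^{|U\cap F_1|/2}\big]\le\exp\big((\sqrt e-1)\cdot2\delta k\big)\le e^{1.3\delta k}.
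\]

\medskip
This proves~\eqref{eq:mgf} in all cases. Jensen's inequality, \eqref{eq:union} and $S\le\delta k$ now give
\[
\E[\one_\calG N]\le2\ln\E e^{\one_\calG N/2}\le2\ln\big(1+4^Se^{1.3\delta k}\big)\le6S\ln2+2.6\delta k\le7\delta k.
\]
Since $N\le k$, the complement of $\calG$ adds at most $\delta k$.
\end{proof}

For $j\in[L]$, let $\theta_j$ be the expected fraction of $(j-1)$-blocks that are hits.

\begin{lemma}\label{lem:hits}
We have $\theta_j\le8\delta=1/(4L)$ for every $j\in[L]$.
\end{lemma}
\begin{proof}
Let $j<L$. The audit at the end of a $j$-epoch is uniform and independent of which of its blocks were hits. So the probability that it adds an expert to $Q_j$ equals the expected fraction of hits in the epoch. A $j$-block has $k$ epochs, so its expected fraction of hits is $\E N/k$. This is at most $8\delta$ by Lemma~\ref{lem:list}.

For $j=L$, apply~\eqref{eq:absorb} to the whole run, and let $P$ and $P_0$ be as in Proposition~\ref{prop:shift}. Under $P_0$, given $F_{L-1}$ and all traces, $i^*$ is uniform among the $g_L$ elements of $F_{L-1}$. Each $(L-1)$-block is thus a hit with $P_0$-probability at most $k/g_L$, which is at most $\delta$ by~\eqref{eq:gL}. Proposition~\ref{prop:shift}(ii), Lemma~\ref{lem:absorb}(iii) and~\eqref{eq:constraints} give
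\[
\mathrm{KL}(P_0\,\|\,P)\le\frac12\,\eps^2\Lambda^2\tau_{L-1}^{2-2\beta}\cdot\frac{B_Lk}{g_L}\le\frac12\,\eps^2\Lambda^2\delta B=\frac{\delta^2}{128}.
\]
The fraction of hits is a function of $(\omega,X)$ with values in $[0,1]$. By Pinsker's inequality, $\theta_L\le\delta+\delta/16$.
\end{proof}

\subsection{Regret analysis}

\begin{proposition}\label{prop:main}
For every algorithm with $q$ queries per day and $S$ bits,
\[
\E\Big[\sum_{t=1}^T\hl^t(i_t)-\sum_{t=1}^T\ell^t(i^*)\Big]\ge\frac{\eps T}{10}.
\]
\end{proposition}
\begin{proof}
If $u_1^t(i_t)=1$, then day $t$ is a hit. If $u_j^t=1$ for some $j\ge2$, then the $(j-1)$-block containing $t$ is a hit. By Lemma~\ref{lem:hits},
\[
\E\sum_tu^t(i_t)\le T(\theta_1+\dots+\theta_L)\le T/4.
\]
The variables $\gamma_{t,1},\dots,\gamma_{t,n}$ are independent of $(\xi_t,i_t,u^t)$. Since $\E\Phi(\xi_t)=1/2$ and $\Phi$ is $0.4$-Lipschitz,
\[
\E\sum_t\hl^t(i_t)=\sum_t\E\,\Phi\big(\xi_t-\eps u^t(i_t)\big)\ge\frac T2-\frac{\eps T}{10}.
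\]
On the other hand, $\xi_t+\gamma_{t,i^*}$ is a centered Gaussian of variance at most $2$, and $\eps\le1$. So
\[
\E\,\ell^t(i^*)\le\frac12-\frac{e^{-1/4}}{\sqrt{4\pi}}\,\eps\le\frac12-\frac\eps5.\qedhere
\]
\end{proof}

By averaging, the bound holds for some fixed value of the adversary's randomness. This fixes the promised table and gives a deterministic monotone adversary.

\section{Proving \texorpdfstring{$T^{1-1/(2L)}$}{T to the 1-1/(2L)} Regret for Worst-Case Promises}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T'$ be the largest power of two with $T'\le T$. We use the construction with $\beta=1$ on the first $T'$ days, and we set all later losses to zero. Take
\[
B=\max\Big\{\bq,\ \frac4\delta\Big(\frac{\bq\,T}n\Big)^{1/L}\Big\}.
\]
The conditions~\eqref{eq:constraints} cap $B_1$ at $B/\bq$, the intermediate $B_j$ at $B$, and $B_L$ at $\delta g_LB/k$. By~\eqref{eq:gL}, every cap is at least $1$. Round each cap down to a power of two. By~\eqref{eq:gL} again, $k^{L-1}$ times the product of the rounded caps is at least
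\[
2^{-L}\cdot\frac{B^L}{\bq}\cdot\frac{n\delta^L}2\ge T\ge T'.
\]
Also $k^{L-1}\le n/2\le T'$. We can therefore choose powers of two $B_j\ge1$ within their caps such that $k^{L-1}B_1\cdots B_L=T'$.

By Proposition~\ref{prop:main}, the regret is at least $\eps T'/10\ge\eps T/20$. By~\eqref{eq:eps},
\[
\eps\ge\frac{\delta}{16\log_2(nT)}\min\left\{\Big(\frac n{\bq\,T}\Big)^{1/(2L)},\ \frac1{\sqrt{\bq}}\right\}.
\]
As $\delta=1/(32L)$, this is the claimed bound. The statement for $L=2$ follows from Lemma~\ref{lem:monotone}.
\end{proof}

\section{A Matching Algorithm in the Sliding Window Model}

We now prove Theorem~\ref{thm:upper}. Following~\cite{XZ21}, we place a bandit algorithm at each node of a tree and store only the nodes on one root-to-leaf path. Let $q'=\min\{q,b\}$, and in this section let
\[
\eps=2\sqrt\Lambda\,\Big(\frac n{q'W}\Big)^{1/(2L)}.
\]
We may assume $\eps<1$, since otherwise the theorem is trivial.

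\subsection{A single node}

A node has at most $n$ children, partitioned into $d$ \emph{cells}. Choosing a child reveals a loss in $[0,1]$ for every child in its cell. Algorithm~\ref{alg:node} is EXP3~\cite{ACFS02} with implicit exploration~\cite{Neu15} and a floor on the weights, as in algorithms for tracking~\cite{HW98}.

\begin{algorithm}[htb]
\caption{A node with $d$ cells}\label{alg:node}
Set $\eta=\eps/d$ and $\Gamma=\lceil\ln(nT)/\eta\rceil$. Start with $C(i)=0$ for every child $i$. In round $r$:
\begin{enumerate}
\item Draw a child $I_r$ with probability $p_r(i)\propto e^{-\eta C(i)}$. Let $o_r$ be the total probability of its cell.
\item For each $i$ in that cell, observe $Y_r(i)$. Let $\widetilde Y_r(i)$ be $Y_r(i)/(o_r+\eta)$ rounded down to a multiple of $1/T$. Let $\widetilde Y_r(i)=0$ for all other children.
\item Add $\widetilde Y_r$ to $C$. Then lower every counter exceeding $\min_iC(i)+\Gamma$ to that value.
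\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:node}
Suppose that either all cells are singletons, or each vector $Y_r$ is fixed before $I_r$ is drawn. Suppose also that there are a child $i^\circ$ and constants $x_r$ such that
\[
\E\big[Y_r(i^\circ)\ \big|\ \text{the past, and $I_r$ lies in the cell of $i^\circ$}\big]\le x_r.
\]
Then, over any fixed $m\le T$ consecutive rounds,
$\E\sum_rY_r(I_r)\le\sum_rx_r+O(\eps m+d\Lambda/\eps)$.
\end{lemma}
\begin{proof}
Lowering the counters decreases no weight $e^{-\eta C(i)}$, and it multiplies the total weight by at most $1+ne^{-\eta\Gamma}\le1+1/T$. It also ensures $p_r(i)\ge e^{-\eta\Gamma}/n$ in every round. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get
\[
\ln\frac{p_{r+1}(i^\circ)}{p_r(i^\circ)}\ge-\eta\widetilde Y_r(i^\circ)+\eta\langle p_r,\widetilde Y_r\rangle-\frac{\eta^2}2\langle p_r,\widetilde Y_r^2\rangle-\frac1T.
\]
Summing over the $m$ rounds gives
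\[
\sum_r\langle p_r,\widetilde Y_r\rangle\le\sum_r\widetilde Y_r(i^\circ)+\frac\eta2\sum_r\langle p_r,\widetilde Y_r^2\rangle+\Gamma+\frac{1+\ln n}\eta.
\]
We have $\E\widetilde Y_r(i^\circ)\le x_r$, $\langle p_r,\widetilde Y_r^2\rangle\le1/o_r$ and $\E[1/o_r]=d$. Finally,
\[
\langle p_r,\widetilde Y_r\rangle\ge\sum_{i\text{ in the cell of }I_r}\frac{p_r(i)}{o_r}Y_r(i)-\frac\eta{o_r}-\frac1T.
\]
Under either assumption on the cells, the sum on the right has expectation $\E Y_r(I_r)$. Taking expectations and using $\eta d=\eps$ completes the proof.
\end{proof}

\subsection{The tree and its analysis}

The leaves have height $0$ and the root has height $L$. A node of height $1$ has $b$ children, in $d_1=\lceil b/q'\rceil$ cells of size at most $q'$. A node of height $j\ge2$ has $d_j=\lceil(n/b)^{1/(L-1)}\rceil\le b$ children, each in its own cell. There are at least $n$ leaves, and we label them cyclically by the experts. Let $m_j=\lceil d_j\Lambda/\eps^2\rceil$. Since $d_1\cdots d_L\le2^Ln/q'$,
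\begin{equation}\label{eq:length}
m_1\cdots m_L\le\Big(\frac{4\Lambda}{\eps^2}\Big)^L\frac n{q'}=W.
\end{equation}

A round at height $1$ is one day, on which the node plays the chosen expert and queries its cell. A round at height $j\ge2$ runs a fresh copy of the chosen child for $m_{j-1}$ rounds. The observed loss of that child is the average loss paid over those days. The root is never restarted.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At most $L$ nodes are active at a time. Each stores at most $b$ counters, which are multiples of $1/T$ bounded by $T/\eta$. It also stores its chosen child and a running total of losses. This takes $O(Lb\Lambda)$ bits.

Fix an expert $i$ and a leaf labeled $i$. Consider a fresh copy of that leaf's ancestor of height $j<L$, run for $m_j$ rounds. We claim that, given any history before it starts, its expected average loss exceeds the average promised loss of $i$ on those days by at most $cj\eps$. Here $c$ is an absolute constant.

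For $j=1$, apply Lemma~\ref{lem:node} with $x_r$ equal to the promised loss of $i$ in round $r$. This is allowed because $\hl\le\ell$. For $j\ge2$, apply it with $x_r$ equal to the average promised loss of $i$ during round $r$, plus $c(j-1)\eps$. These numbers are constants because the promises are fixed in advance, and the lemma's hypothesis holds by induction. In both cases the error term is $O(\eps m_j)$, which proves the claim.

Now fix a window of $W$ days. A round of the root lasts $\tau=m_1\cdots m_{L-1}$ days, and $\tau\le W/m_L\le\eps W$ by~\eqref{eq:length}. At most two rounds lie partly in the window, and they cost at most $2\eps W$. Apply Lemma~\ref{lem:node} in the same way to the $m\le W/\tau$ complete rounds. Their regret against $i$ is at most
\[
c(L-1)\eps W+\tau\cdot O(\eps m+\eps m_L)=O(L\eps W).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
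For the lower bound, apply Theorem~\ref{thm:lower} to the first $W$ days. For the upper bound, apply Theorem~\ref{thm:upper} with the largest $b$ that fits in $S$ bits. For large enough $C$, this $b$ is at least $n^{1/L}$, and $\min\{q,b\}=\Omega(\bq/(L\Lambda))$. The hypotheses imply $L\le\Lambda$, so the two bounds differ by a polylogarithmic factor.
\end{proof}

\section{Between Random Order and Worst-Case Order}

We prove the two parts of Theorem~\ref{thm:steady}. Let $K=10\sqrt\Lambda$ be the factor in~\eqref{eq:steady}.

\subsection{The algorithm}

The algorithm and its amortization follow~\cite{BGWWZ26}. Let $\Delta=K(n/T)^{1-\beta}$, and start with a threshold $y=0$. Play the experts in cyclic order. The run of an expert ends as soon as its total loss over the $u$ days of that run exceeds $yu+Ku^\beta$. After each full cycle, increase $y$ by $\Delta$. This uses $O(\log(nT))$ bits.

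\begin{proof}[Proof of Theorem~\ref{thm:steady}(a)]
Let $\mu$ be the average promised loss of the best expert. Since $\hl\le\ell$, a run of this expert never ends if $y\ge\mu$. So $y<\mu+\Delta$ at all times, and at most $1/\Delta+2$ thresholds are used.

Number these thresholds from the largest down as $r=1,2,\dots$. The $r$-th one satisfies $y\le\mu+2\Delta-r\Delta$. A run of length $u$ has loss at most $yu+Ku^\beta+1$. At the $r$-th threshold, this exceeds $\mu u$ by at most
\[
2\Delta u+1+(Ku^\beta-r\Delta u).
\]
The last term is positive only if $u<(T/n)r^{-1/(1-\beta)}$. In that case it is at most $K(T/n)^\beta r^{-\beta/(1-\beta)}\le\Delta T/(nr)$, because $\beta\ge1/2$. Each threshold has at most $n$ runs, so the regret is at most
\[
2\Delta T+n\Big(\frac1\Delta+2\Big)+\Delta T\sum_{r\le1/\Delta+2}\frac1r.
\]
Since $\Delta\ge\sqrt{n/T}$ and $T\ge n$, this is $O(\Delta T\Lambda)=\widetilde O(n^{1-\beta}T^\beta)$.
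\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:steady}
In the construction of Section~\ref{sec:construction}, all experts are $\beta$-steady with probability at least $1-1/T$.
\end{lemma}
\begin{proof}
Condition on $i^*$. Fix an expert $i$ and an interval $J$ of length $u$. The mean $\mu_0=\E\ell^t(i)$ does not depend on $t$. Given $\zeta$, the losses of $i$ on $J$ are independent, and their sum has mean
\[
f(\zeta)=\sum_{t\in J}\Phi\big(\xi_t-\eps\,\one[i=i^*]\big).
\]
By Hoeffding's inequality, the sum is within $2\sqrt{\Lambda u}$ of $f(\zeta)$, except with probability $2e^{-8\Lambda}$.

Next, $|\partial f/\partial\zeta_I|\le|I\cap J|\,|I|^{\beta-1}/\sqrt{h+1}$. For each of the $h+1$ dyadic lengths $s$,
\[
\sum_{|I|=s}|I\cap J|^2s^{2\beta-2}\le u\min\{u,s\}\,s^{2\beta-2}\le u^{2\beta}.
\]
So $f$ is $u^\beta$-Lipschitz, and $|f(\zeta)-\mu_0u|\le3\sqrt\Lambda\,u^\beta$ except with probability $2e^{-4.5\Lambda}$.

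Take a union bound over the at most $nT^2$ pairs $(i,J)$. With probability at least $1-1/T$, every such sum is within $5\sqrt\Lambda\,u^\beta$ of $\mu_0u$. The case $J=[T]$ shows that the average promised loss $\mu$ satisfies $|\mu-\mu_0|\,u\le5\sqrt\Lambda\,T^{\beta-1}u\le5\sqrt\Lambda\,u^\beta$. This gives~\eqref{eq:steady}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steady}(b)]
By increasing $S$, we may assume $\Lambda\le S\le n^{o(1)}$. Fix a constant $L\ge2$. The assumptions of Section~\ref{sec:construction} hold for large $n$, and $k=n^{o(1)}$. Let $\rho=2\beta-1\in[0,1)$ and $R=T/n\ge1$.

For $j<L$, let $B_j$ be the largest power of two not exceeding $R^{(1-\rho)\rho^{j-1}}$, where $0^0=1$. Since $k\ge2$,
\[
R^{1-\rho^j}\le\tau_j\le k^jR^{1-\rho^j}.
\]
In particular $\tau_{L-1}\le k^{L-1}R\le T$, so $B_L=T/\tau_{L-1}$ is a power of two and is at least $1$. We now bound the quantities in~\eqref{eq:constraints}, using $2-2\beta=1-\rho$ and~\eqref{eq:gL}:
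\begin{align*}
\bq B_1&\le kR^{1-\rho},\\
B_j\tau_{j-1}^{1-\rho}&\le k^LR^{1-\rho}\qquad(2\le j<L),\\
\frac k{\delta g_L}B_L\tau_{L-1}^{1-\rho}&\le\frac{2k^{L-1}}{n\delta^L}\,T\tau_{L-1}^{-\rho}\le2(k/\delta)^LR^{1-\rho+\rho^L}.
\end{align*}
Thus $B=2(k/\delta)^LR^{1-\rho+\rho^L}$ satisfies~\eqref{eq:constraints}, and~\eqref{eq:eps} gives $\eps\ge n^{-o(1)}R^{\beta-1-\rho^L/2}$.

Regret is at most $T$, so by Lemma~\ref{lem:steady}, tables with an unsteady expert contribute at most $1$ to the expectation in Proposition~\ref{prop:main}. Hence some monotone adversary, all of whose experts are $\beta$-steady, forces regret at least
\[
\frac{\eps T}{10}-1\ge n^{1-\beta-o(1)}\,T^\beta\,R^{-\rho^L/2}-1.
\]
Since $R\le\poly(n)$, $\rho<1$ and the constant $L$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
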